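# IMPORTANCE SAMPLING ACROSS THE FIRST-ORDER TRANSITION OF THE PLANAR POTTS MODEL

Claude

*Autonomous unpublished manuscript*

This paper studies the distribution that is uniform over energy levels for the $q$-state Potts model on the $L\times L$ torus, with $q\ge5$ fixed. We treat every level between the energies of the two phases that coexist at the transition. More generally, we treat every level whose probability at the transition temperature is at least $e^{-KL}$, with $K$ fixed. A randomized algorithm, running in time polynomial in $L$, generates a uniform configuration of such a level and estimates the size of the level, both to any fixed inverse-polynomial accuracy. Hence the uniform distribution over these levels, and the energy histogram across the coexistence interval, are accessible in polynomial time. The algorithm is an importance sampling scheme built on the interfaces between the phases. It is not a local Markov chain, and the degree of the polynomial is large.

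*Key words and phrases.* Importance sampling, multicanonical ensemble, density of states, Potts model, phase coexistence.

**1. Introduction.** Simulations of a first-order phase transition are usually asked to do two things:

(i) generate configurations of every energy between those of the two coexisting phases; and

(ii) estimate the number of configurations of each such energy.

The second quantity is the density of states, from which interface free energies are extracted. The standard approach to both tasks is importance sampling from a distribution $\nu$ under which the energy is uniform over the range of interest [Torrie and Valleau (1977), Berg and Neuhaus (1992)]. If there are $D$ levels in that range, then

$$\frac{d\lambda}{d\nu}\le D \tag{1.1}$$

for every distribution $\lambda$ on those levels whose masses depend only on the energy. One sample from $\nu$ therefore serves the whole family. The difficulty lies in producing that sample.

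Madras and Piccioni (1999) proved that the Metropolis algorithm does this in polynomial time for the mean field Ising model. They also showed that in their example $\nu$ is comparable to a mixture of Gibbs distributions. They left open the treatment of physically more realistic systems.

The system on which Berg and Neuhaus (1992) demonstrated the method is the planar Potts model with ten colors. There the two features of the mean field example appear to be lost. A typical configuration of intermediate energy consists of a droplet or strip of one phase inside the other. Simulations indicate that such configurations are exponentially unlikely in $L$ at every temperature, so that mixtures of Gibbs distributions miss them. They also indicate that local chains for $\nu$ are exponentially slow, because the droplet has to condense and then change its shape [Neuhaus and Hager (2003), Bauer, Gull, Trebst, Troyer and Huse (2010)].

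The rigorous algorithms that we know of concern Gibbs distributions. At the transition, the usual dynamics on the torus are exponentially slow for all $q\ge5$ [Gheissari and Lubetzky (2018)]. For sufficiently large $q$, contour expansions nevertheless sample the Gibbs distribution in polynomial time [Helmuth, Perkins and Regts (2020), Borgs, Chayes, Helmuth, Perkins and Tetali (2020)]. A Gibbs sampler yields the size of a level only when some temperature gives that level appreciable probability [Harris and Kolmogorov (2020)]. Conditioning inside a coexistence region can in fact make a tractable model NP-hard, as happens for the Ising model at fixed magnetization on general graphs of bounded degree [Carlson, Davies, Kolla and Perkins (2022)].

Our main result, Theorem 2.1, is that both (i) and (ii) can be carried out in polynomial time on the two-dimensional torus for every fixed $q\ge5$. It holds throughout the coexistence interval, to any fixed inverse-polynomial accuracy. We know of no earlier result of this kind, even for large $q$. The theorem concerns the distribution $\nu$ and says nothing about the mixing time of its Metropolis chain. Energies far outside the coexistence interval are not treated, and the running time is too large for practical use.

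The method is to sample the interfaces first and fill in the phases afterward. In Section 3 we show that, on each of our levels, a square of side $R$ contains only $O(R)$ length of long interfaces, for all $R$ down to the scale $\log L$. The estimate behind this uses reflection positivity, as in Kotecký and Shlosman (1982). It is proved in the Appendix.

In Section 4 we fix the long interfaces and tilt the energy slightly. Phases with a cutoff on the size of contours are familiar from Dobrushin, Kotecký and Shlosman (1992) and Ioffe and Schonmann (1998). We show that they mix well enough for the total weight of the interfaces to be, up to a small error, a product of local factors.

In Section 5 we sum these weights by cutting the torus recursively along lines that meet little interface. This idea comes from geometric optimization [Arora (1998), Mitchell (1999)]. One set of interfaces admits many dissections, and we avoid overcounting by a theorem of Meel and de Colnet (2024). Section 6 assembles these pieces into an importance sampling distribution that hits the prescribed level with inverse-polynomial probability.

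**2. Energy levels of the Potts model.** Fix $q\ge5$. The torus $(\mathbb Z/L\mathbb Z)^2$ has $N=L^2$ vertices and $2N$ edges. For a coloring $\sigma$ of the vertices with $q$ colors, let $A(\sigma)$ be the number of edges whose ends agree. The energy is $-A(\sigma)$. Let $M(a)$ be the number of colorings with $A=a$.

Put $v=\sqrt q$. The transition occurs at $\beta_c=\log(1+v)$ [Beffara and Duminil-Copin (2012)], and we write

$$\mu(\sigma)=Z^{-1}e^{\beta_cA(\sigma)},\qquad P(a)=\mu(A=a)=Z^{-1}M(a)e^{\beta_ca}. \tag{2.1}$$

Let $u_{\rm dis}$ and $u_{\rm ord}$ be the probabilities that two neighbors agree in the infinite-volume states at $\beta_c$ with free and monochromatic boundary conditions. The transition is discontinuous, so that $u_{\rm dis}<u_{\rm ord}$ [Duminil-Copin, Gagnebin, Harel, Manolescu and Tassion (2021)]. We call $[2Nu_{\rm dis},2Nu_{\rm ord}]$ the *coexistence interval*.

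THEOREM 2.1. *Fix $q\ge5$, $K>0$ and $k\ge1$. There is a randomized algorithm, with running time polynomial in $L$, which takes as input $L$ and an integer $a$ such that*

$$P(a)\ge e^{-KL}, \tag{2.2}$$

*and does the following.*

(i) *It outputs a coloring whose law is within total variation distance $L^{-k}$ of the uniform distribution on $\{A=a\}$.*

(ii) *With probability at least $1-L^{-k}$, it estimates $M(a)$ and $P(a)$ with relative error at most $L^{-k}$.*

*Moreover, there is $K_0=K_0(q)$ such that, for all large $L$, every integer in the coexistence interval satisfies* (2.2) *with $K=K_0$.*

Choosing the level uniformly at random gives the following consequence.

COROLLARY 2.2. *Fix $q\ge5$, $K$ and $k$. Given a list $\mathscr I$ of levels satisfying* (2.2), *let $\nu(\sigma)=1/(|\mathscr I|M(A(\sigma)))$ when $A(\sigma)\in\mathscr I$. In randomized polynomial time, one can sample $\nu$ within distance $L^{-k}$ and estimate its masses with relative error $L^{-k}$. It satisfies* (1.1) *with $D\le2N+1$.*

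Throughout, $c$ and $C$ are positive constants depending only on $q$ and $K$. Constants in $O(\cdot)$ may also depend on $k$. We take $L$ large, since small $L$ can be handled by enumeration. Distances are in the maximum norm, and $B(z,n)$ is the ball of radius $n$ about $z$. Real numbers are computed to polynomially many digits, and the resulting errors are ignored.

We use the coupling of Edwards and Sokal (1988). A *configuration* is a pair $(\sigma,\omega)$, where $\omega$ is a set of open edges and $\sigma$ is constant on each cluster of $\omega$. Let $\mathbb P_t$ give it probability proportional to

$$v^{|\omega|}e^{tA(\sigma)}, \tag{2.12a}$$

and write $\mathbb P=\mathbb P_0$. Under $\mathbb P$ the coloring has law $\mu$, and the weights $v^{|\omega|}$ sum to $Z$.

For a finite graph $G$, the random-cluster measure $\Phi_G$ gives $\omega$ weight $v^{|\omega|}q^{\#\text{clusters}}$. We need three facts about it.

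(R1) Given all other edges, an edge is open with probability in $[c,1-c]$. Given the clusters that meet a set of vertices, the rest of $\omega$ has the random-cluster law of the remaining graph.

(R2) If $G\subset\mathbb Z^2$, the cluster of a given vertex has diameter greater than $n$ with probability at most $Ce^{-cn}$.

(R3) If $G'$ is an induced subgraph of $G$, then $\Phi_G$ and $\Phi_{G'}$ can be coupled so that they agree off the $\Phi_G$-clusters that meet $G\setminus G'$.

Facts (R1) and (R3) are the domain Markov property and the usual monotone exploration coupling [see Grimmett (2006)]. Fact (R2) follows by monotonicity from exponential decay for the critical free measure with $q>4$. That decay is due to Duminil-Copin, Gagnebin, Harel, Manolescu and Tassion (2021); see also Ray and Spinka (2020).

LEMMA 2.3. *If $a$ satisfies* (2.2), *then $P(a\pm1)\ge e^{-C/\sqrt L}P(a)$, and*

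$$P(a+j)\le e^{C|j|/\sqrt L}P(a)\quad\text{for every integer }j. \tag{2.3}$$

PROOF. Fix a set $I$ of at least $N/5$ pairwise nonadjacent vertices. Call $x\in I$ *active* if its four neighbors have four different colors. Let $n$ be the number of active vertices, and let $S$ be the number of these that agree with a neighbor. Given the colors of all other vertices, $A-S$ is determined and $S$ is binomial with parameters $n$ and
$$\theta=\frac{4e^{\beta_c}}{4e^{\beta_c}+q-4}\in(0,1).$$

There are $cN$ vertices of $I$ with disjoint neighborhoods. Each is active with probability at least $c$, given all colors outside its neighborhood. Hence $n\ge cN$ except with probability $e^{-cN}$. By Hoeffding's inequality, $|S-n\theta|^2\le(K+1)LN$ except with probability $2e^{-2(K+1)L}$. When both bounds hold, the binomial probabilities of $S\pm1$ are at least $1-C/\sqrt L$ times that of $S$. Therefore
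$$P(a\pm1)\ge(1-C/\sqrt L)\big(P(a)-e^{-(K+1)L}\big),$$
which gives the first assertion.

If $P(a+j)>P(a)$, step from $a+j$ toward $a$ until a level of probability at most $P(a)$ is reached. The first assertion applies at each step, and (2.3) follows. □

LEMMA 2.4. *Let $Y_0,\dots,Y_m$ take values in an interval of length $n$, with $|Y_{j+1}-Y_j|\le d$. Suppose that $Y_0$ and $Y_m$ are independent, $EY_0\le a+s$ and $EY_m\ge a-s$, where $s\ge0$. Then for some $j$,*
$$\Pr(|Y_j-a|\le d+s+1)\ge(m+1)^{-1}(n+1)^{-2}.$$

PROOF. By Markov's inequality, each of the events $Y_0\le a+s+1$ and $Y_m\ge a-s-1$ has probability at least $1/(n+1)$. If both occur, the first $Y_j$ that is at least $a-s-1$ lies within $d+s+1$ of $a$. □

We can now prove the last assertion of Theorem 2.1. Restrict independent samples of the disordered and ordered infinite-volume states to an $L\times L$ square, and view them as colorings of the torus. Pass from the first to the second one vertex at a time, row by row.

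Each intermediate coloring has law at most $e^{CL}\mu$, because its two parts have boundaries of length at most $CL$. Apply Lemma 2.4 with $d=4$ and $s=2L$. For every $a$ in the coexistence interval, it gives a level $a'$ with $|a'-a|\le2L+5$ and $P(a')\ge e^{-K_1L}$, where $K_1=K_1(q)$. Now use Lemma 2.3, with $K=K_1+1$, to step from $a'$ to $a$. The total loss is at most $e^{C\sqrt L}$, so $K_0=K_1+1$ works.

**3. Interfaces.** From now on $a$ satisfies (2.2). Put

$$\varepsilon=L^{-k-20},\qquad r=\lceil\kappa\log L\rceil,$$

where $\kappa$ is a large constant depending on $q$, $K$ and $k$.

A *site* is a vertex or a face. Two adjacent faces are joined by a dual edge when the edge between them is closed. The components so formed are the dual clusters, and the clusters of $\omega$ are called primal.

A *corner* is a pair $(x,f)$ with $x$ a vertex of the face $f$. Consider an edge $xy$ with adjacent faces $f$ and $g$. If it is open, join $(x,f)$ to $(y,f)$ and $(x,g)$ to $(y,g)$. If it is closed, join $(x,f)$ to $(x,g)$ and $(y,f)$ to $(y,g)$. This produces the usual *loops*, each of which separates one primal cluster from one dual cluster.

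A cluster is *small* if its diameter is at most $r$, and *large* otherwise. A small cluster has an outer loop. The cluster on the other side of that loop is its *parent*, and it has strictly larger diameter. A loop is *short* if it is the outer loop of a small cluster, and *long* otherwise. This is a property of the loop alone. A loop is long exactly when both clusters bordering it are large.

Label a large dual cluster by $0$, a large primal cluster by its color, and a small cluster by the label of its parent. Let $\psi(z)$ be the label of the cluster containing the site $z$. A corner $(x,f)$ lies on a long loop exactly when $\psi(x)\ne\psi(f)$, and

$$\psi(f)\in\{0,\psi(x)\}\quad\text{at every corner}. \tag{3.1}$$

By (3.1), each edge $xy$, with adjacent faces $f$ and $g$, is of exactly one of five types:

(a) $\psi(x)=\psi(y)=0$;

(b) $\psi(f)$ and $\psi(g)$ are both nonzero;

(c) exactly one of $\psi(x),\psi(y)$ is zero, in which case the edge is closed;

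(d) exactly one of $\psi(f),\psi(g)$ is zero, in which case the edge is open;

(e) $\psi(x)$ and $\psi(y)$ are nonzero, and $\psi(f)=\psi(g)=0$.

The *pattern* $\gamma$ of a configuration consists of $\psi$ and the states of the edges of type (e). Any such data satisfying (3.1) determine a family of loops through the corners with unequal labels. Call the data *valid* if (3.1) holds, all these loops are long, and each open edge of type (e) joins equal labels. The pattern of a configuration is valid. Validity can be tested in balls of radius $r+3$.

Fix a valid $\gamma$. The *free sites* are the vertices with label zero and the faces with nonzero label. Let $G_\gamma$ be the graph on the free sites formed by the edges of type (a) and the duals of the edges of type (b).

A *polymer* is a connected subgraph of $G_\gamma$ of diameter at most $r$, together with a decoration. A primal polymer is decorated with one color. A dual polymer is decorated with one color for each of its holes, that is, each of its bounded complementary regions.

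PROPOSITION 3.1. *The configurations with pattern $\gamma$ correspond bijectively to the families of polymers that partition the free sites. The color of a vertex is determined by its label and the polymers within distance $r$. Given $\gamma$, the law of the undecorated polymers under $\mathbb P$ is $\Phi_{G_\gamma}$ conditioned on all clusters being small, and the decorations are uniform.*

PROOF. In a configuration with pattern $\gamma$, the clusters of free sites are small, and they lie in $G_\gamma$ by (c) and (d). Each small primal cluster with nonzero label has a dual polymer as parent. Each hole of a dual polymer contains exactly one such child, whose color is the decoration. Large primal clusters are colored by their labels. Thus the polymers determine the configuration, and they determine the colors locally as stated.

Conversely, start from a family of polymers. Use it to define $\omega$ on the edges of types (a) and (b), and use $\gamma$ for the other edges. Then $\psi$ is constant on clusters. A loop through a corner with equal labels borders a polymer and so is short. The other loops are long by validity.

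It follows that every small cluster has the same value of $\psi$ as its parent. Large dual clusters have $\psi=0$ and large primal clusters have $\psi\neq0$, because all free sites lie in polymers. Color the large primal clusters by $\psi$ and the small ones by the decorations. The resulting configuration has pattern $\gamma$.

Finally, a primal polymer with $m$ edges contributes $v^m$ to $v^{|\omega|}$ and has $q$ decorations. A dual polymer with $m$ edges and $s$ sites contributes $v^{-m}$ and has $q^{m-s+1}$ decorations. Since $v^2=q$, its total weight is $qv^mq^{-s}$. The product of the factors $q^{-s}$ depends only on $\gamma$, and what remains is the random-cluster weight. □

Let $X=X(\gamma)$ be the set of vertices within distance $3$ of a long loop. A square $Q$ of side $R$ is *crowded* if $|X\cap Q|>K_2R$. The pattern is *sparse* if no square of side between $r$ and $L/2$ is crowded.

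PROPOSITION 3.2. *There is $K_2=K_2(q,K)$ such that $\mathbb P(\gamma\text{ is not sparse}\mid A=a)\le\varepsilon$.*

PROOF. Fix a square $Q$ of side $R\in[r,L/2]$ and a coloring $\eta$ outside it. Let $t_1$ be the constant of Lemma A.1, and let $m(t)$ be the mean of $A$ under $\mathbb P_t(\cdot\mid\eta)$. Given $\eta$, the variable $A$ ranges over an interval of length at most $4R^2$.

Suppose first that $m(t)=a$ for some $|t|\le t_1$. Pass row by row between two independent colorings of $Q$ drawn from $\mathbb P_t(\cdot\mid\eta)$. The intermediate laws are at most $e^{CR}$ times this law. Lemma 2.4 therefore gives $\mathbb P_t(|A-a|\le5\mid\eta)\ge e^{-CR}$. The tilt is nearly constant on this event, so
$$\frac{\mathbb P(A=a,\ Q\text{ crowded}\mid\eta)}{\mathbb P(|A-a|\le5\mid\eta)}\le e^{5t_1}e^{CR}\,\mathbb P_t(Q\text{ crowded}\mid\eta).$$
By Lemma A.1, the right side is at most $e^{-R}$ if $K_2$ is large.

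Suppose next that $m(t_1)<a$. The derivative $m'(t)$ is a variance. It is at least $cR^2$ for $|t|\le t_1$, as one sees by conditioning on the colors off a set of $cR^2$ nonadjacent vertices of $Q$. Chernoff's bound gives

$$\mathbb P(A=a\mid\eta)\le\exp\Big(-\int_0^{t_1}(a-m(u))\,du\Big)\le e^{-cR^2}. \tag{3.2}$$

The case $m(-t_1)>a$ is symmetric. The left side of (3.2) vanishes unless $|A-a|\le4R^2$ for every coloring of $Q$. It is therefore at most $e^{-cR^2}\mathbb P(|A-a|\le4R^2\mid\eta)$.

Average over $\eta$ and apply (2.3). This yields
$$\mathbb P(Q\text{ crowded}\mid A=a)\le Ce^{-R}+9R^2\exp\big(-cR^2+CR^2/\sqrt L\big)\le Ce^{-R}.$$
There are at most $L^3$ squares, so the result holds for large $\kappa$. □

**4. The phases between the interfaces.** Put $\tau=L^{-1/3}$. In this section $\gamma$ is valid and $|t|\le\tau$. Let $W_t(\gamma)$ be the sum of $v^{|\omega|}e^{tA}$ over the configurations with pattern $\gamma$. Let $\mathbb P_t^\gamma$ be the corresponding conditional law, and let $m_t(\gamma)$ be the mean of $A$ under it. Then

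$$\frac{d}{dt}\log W_t(\gamma)=m_t(\gamma),\qquad \frac{d}{dt}m_t(\gamma)=\operatorname{Var}^\gamma_t(A). \tag{4.1}$$

If $\xi$ is a family of disjoint polymers, conditioning on $\xi$ means conditioning on all of them being present. We say that $\xi$ *seals* a ball $B$ if it covers every free site outside $B$.

Suppose that $\xi$ seals a ball $B$ of radius $O(r)$, and let $G$ be the graph induced by the uncovered free sites. Its primal and dual parts are subgraphs of copies of $\mathbb Z^2$. By Proposition 3.1, the conditional law of the remaining polymers is obtained from $\Phi_G$, with uniform decorations, in two steps. We exclude large clusters, and we multiply by $e^{tA}$. The first step has a small effect by (R2). The second has a small effect because $A$ varies by only $O(r^2)$. Consequently

$$\mathbb P_t^\gamma(\cdot\mid\xi)\text{ is within distance }L^{-1/4}\text{ of }\Phi_G\text{ with uniform decorations}. \tag{4.3a}$$

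This conditional law depends on $\xi$ only through the polymers within distance $2r$ of $B$.

It can also be sampled in polynomial time. The Potts model on $G$ has a transfer matrix of size $q^{O(r)}$, which yields a sample from $\Phi_G$. The two steps above are then implemented by rejection, with acceptance probability at least $1/2$.

A polymer is *trivial* if it is a single site, with color $1$ in the primal case. Put $J=\lceil5(k+20)\rceil$ and $\rho=4r(J+2)$. Given $\xi$ and a site $z$, form $\xi^z$ by adding trivial polymers at all uncovered free sites outside $B(z,4rJ)$. We call $\mathbb P_t^\gamma(\cdot\mid\xi^z)$ the *local law* at $z$. On the polymers near $z$, it depends only on the parts of $\gamma$ and $\xi$ in $B(z,\rho-1)$.

LEMMA 4.1. *For every $\xi$ and $z$, the laws of the polymers meeting $B(z,2r)$ under $\mathbb P_t^\gamma(\cdot\mid\xi)$ and under the local law are within distance $\varepsilon$.*

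PROOF. Let $B_j=B(z,4rj)$. Suppose that two families extend $\xi$ and seal $B_j$, and that all their additional members meet the complement of $B_j$. They leave the same sites uncovered in $B(z,4rj-r)$.

Apply (4.3a) to each family. Then use (R3) and (R2) to compare each random-cluster measure with that of the common part. We obtain a coupling of the two conditional laws in which the polymers meeting $B(z,4rj-2r)$ coincide with probability at least $1-3L^{-1/4}$.

If $j\ge2$, add to each family the sampled polymers that meet the complement of $B_{j-1}$, and discard the rest of the samples. If the new families agree within distance $2r$ of $B_{j-1}$, their conditional laws inside $B_{j-1}$ are identical. This happens whenever the coupling succeeded. Otherwise we repeat the argument with $j-1$. For $j=1$, success gives the desired agreement directly.

Start at $j=J$. One family is $\xi^z$. The other is $\xi$ together with the polymers of a sample from $\mathbb P^\gamma_t(\cdot\mid\xi)$ that meet the complement of $B_J$. All $J$ attempts fail with probability at most $(3L^{-1/4})^J\le\varepsilon$. □

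PROPOSITION 4.2. *Let $\gamma$ be valid and $|t|\le\tau$.*

(i) *There are numbers $w_x\in[c,C]$ and $g_x\in[0,2]$, depending only on $t$, the vertex $x$ and the part of $\gamma$ in $B(x,\rho)$, such that*
$$W_t(\gamma)=(1+O(N\varepsilon))\prod_xw_x,\qquad m_t(\gamma)=\sum_xg_x+O(N\varepsilon).$$
*They can be estimated to within $\varepsilon$ in randomized polynomial time.*

(ii) *The law $\mathbb P_t^\gamma$ can be sampled within distance $2N\varepsilon$ in polynomial time.*

(iii) *If $|m_t(\gamma)-a|\le3$, then $\mathbb P_t^\gamma(|A-a|\le r^7)\ge cN^{-3}$.*

(iv) *If $\gamma$ is sparse, then $\operatorname{Var}_t^\gamma(A)\ge cN$.*

PROOF. (i) Let $g_x$ be the expected number of agreements on the edges going north and east from $x$, under the local law at $x$ with $\xi$ empty. Lemma 4.1 gives the formula for $m_t$.

For $W_t$, consider the configuration in which every polymer is trivial. The number $W_t(\gamma)$ is the weight of this configuration divided by its probability. The weight is a product over edges of factors in $[c,C]$ that are determined locally by $\gamma$.

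Order the sites in a fixed way. The probability is the product, over free sites $z$, of the probability that $z$ is trivial given that all earlier free sites are trivial. Replace each factor by its value under the local law, which is at least $c$ by (4.3a) and (R1). By Lemma 4.1 each replacement has relative error $O(\varepsilon)$.

Let $w_x$ collect the contributions of $x$, its northeast face, and its north and east edges. All these quantities can be estimated by repeated sampling from local laws.

(ii) Divide the sites into $O(r^2)$ classes, so that sites in the same class are more than $2\rho$ apart. Visit the classes in order. At each free site $z$ not yet covered, draw the polymer containing $z$ from the local law, given the polymers already drawn. Use an independent random seed for each site. By Lemma 4.1, each of the at most $2N$ steps contributes an error of at most $\varepsilon$.

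(iii) In this sampler, steps in the same class do not influence each other. If one seed is changed, the region where the two runs differ grows by at most $\rho+r$ in each class. Its final radius is $O(r^3)$, so $A$ changes by $O(r^6)$.

Pass between two independent seed vectors, one coordinate at a time. Every intermediate output has the law of the sampler, under which the mean of $A$ is within $4$ of $a$. By Lemma 2.4, the sampler has $|A-a|\le r^7$ with probability at least $(2N+1)^{-3}$. Now use (ii).

(iv) Sparsity gives $|X|\le CL$. Thus all but $O(Lr^2)$ vertices $x$ have constant labels on $B(x,10r)$. For such an $x$, condition on the polymers that meet the complement of $B(x,4r)$. By (4.3a) and (R1), all four edges at $x$ are closed with probability at least $c$.

Hence the expected number of isolated vertices in the set $I$ of Lemma 2.3 is at least $cN$. Recoloring an isolated vertex does not change the pattern. Given $\omega$ and all other colors, the isolated vertices of $I$ therefore have independent colors, each color having probability at least $c$. Since $q\ge5$, such a vertex can agree with no neighbor, and it can also agree with some neighbor. Each one thus contributes at least $c$ to the conditional variance. □

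**5. Summing over interfaces.** We store a pattern as one symbol per vertex. The symbol at $x$ records the labels of $x$ and its northeast face, and the states of its north and east edges if these are of type (e). Adjacent vertices outside $X$ carry the same symbol.

A *decomposable circuit* is an acyclic circuit of AND and OR gates, with literals as inputs, in which the inputs of each AND gate involve disjoint sets of variables. We use the following result.

*Theorem* [Meel and de Colnet (2024)]. The number of satisfying assignments of a decomposable circuit can be estimated with relative error $\delta$, with probability at least $1-\delta'$, in time polynomial in the size of the circuit, $1/\delta$ and $\log(1/\delta')$.

Fixing a variable preserves decomposability. One can therefore also generate an almost uniform satisfying assignment, by fixing the variables one at a time [Jerrum, Valiant and Vazirani (1986)].

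PROPOSITION 5.1. *There is a set $\mathscr S$ of valid patterns, containing all sparse ones, with the following property. Let $W_x\ge1$ and $G_x\ge0$ be polynomially bounded integers that depend on the part of $\gamma$ in $B(x,\rho)$, and let $\mathscr J$ be an interval. The sum*

$$\sum_{\gamma\in\mathscr S}\ \mathbf 1\Big\{\sum_xG_x\in\mathscr J\Big\}\prod_xW_x \tag{5.1}$$

*can be estimated with relative error $\varepsilon$ in randomized polynomial time. If it is nonzero, a pattern can be drawn with probability proportional to its term, within distance $\varepsilon$, in polynomial time. Only a polynomial list of values of $W_x$ and $G_x$ is needed.*

PROOF. A *cell* is a product of two arcs of $\mathbb Z/L\mathbb Z$, where the whole circle counts as an arc. It is a *leaf* if both sides are at most $100\rho$. A cell is *split* by dividing one of its two arcs into two arcs. This takes one straight cut, or two cuts if the arc is the whole circle.

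The *border* $\partial D$ of a cell $D$ consists of the vertices $x$ such that $B(x,\rho)$ meets both $D$ and its complement. If $D$ splits into $D_1$ and $D_2$, then

$$\partial D\subset\partial D_1\cup\partial D_2,\qquad (D_1\cup\partial D_1)\cap(D_2\cup\partial D_2)\subset\partial D_1\cap\partial D_2. \tag{5.2}$$

Let $K_3$ be a large constant, which may depend on $k$. An assignment of symbols to a set $S$ is *simple* if there is a set $Y$ such that:

- $Y$ is a union of at most $K_3$ connected sets, each with at most $K_3r$ vertices; and
- adjacent vertices of $S\setminus Y$ carry equal symbols.

We use this for $S=\partial D$ and $S=D\cup\partial D$, which have at most two components. There are at most $N^{K_3}e^{O(r)}$ choices for $Y$. The set $S\setminus Y$ has at most $4|Y|+2$ components, so each $Y$ allows $e^{O(r)}$ assignments. Thus the simple assignments can be listed in polynomial time.

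We now build a circuit. The variables of a vertex $x$ encode in binary its symbol and an auxiliary integer $y_x$. There is a gate $[D,b,s]$ for each cell $D$, each simple assignment $b$ on $\partial D$ and each possible value $s$ of $\sum_{x\in D}G_x$. This gate involves only the variables of $D$.

If $D$ is a leaf, take the simple assignments on $D\cup\partial D$ that extend $b$, pass the validity test at every $x\in D$, and have $\sum_{x\in D}G_x=s$. The gate is the OR, over these assignments, of the statement that the variables of $D$ spell the assignment and $1\le y_x\le W_x$ for every $x\in D$. This statement is an AND over $x$ of polynomial-size formulas on disjoint variables.

If $D$ is not a leaf, the gate is the OR of
$$[D_1,b_1,s_1]\ \text{AND}\ [D_2,b_2,s_2]$$
over all splits, all $s_1+s_2=s$, and all simple $b_1,b_2$ that agree with each other and with $b$ on common vertices. The output is the OR of the gates of the whole torus with $s\in\mathscr J$. The circuit is decomposable and has polynomial size.

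Let $\mathscr S$ consist of the valid patterns for which some recursive splitting into leaves has the following property. The pattern is simple on the border of every cell, and on $D\cup\partial D$ for every leaf $D$.

By (5.2) and induction, the leaf assignments that witness a satisfied gate are consistent with one another and with $b$. Hence the satisfying assignments of the circuit are exactly the pairs $(\gamma,y)$ with $\gamma\in\mathscr S$, $\sum_xG_x\in\mathscr J$ and $1\le y_x\le W_x$. Their number is (5.1), however many splittings a pattern may admit. The theorem quoted above now gives the algorithms.

It remains to show that a sparse $\gamma$ belongs to $\mathscr S$. Consider a cell whose longer side is $R>100\rho$. It has at least $R/(10\rho)$ parallel cuts dividing that side whose $(\rho+r)$-neighborhoods are disjoint. These neighborhoods together contain at most $CR$ vertices of $X$, by sparsity. At least two of them therefore contain at most $C\rho$ vertices of $X$.

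Always split along such cuts. Every side of every resulting cell is then part of such a cut, so the $r$-neighborhood of its border contains $O(r)$ vertices of $X$. For a leaf, the same holds for the $r$-neighborhood of $D\cup\partial D$, directly by sparsity.

Let $S$ be one of these sets and let $S^+$ be its $r$-neighborhood. Take for $Y$ the union of the components of $X\cap S^+$ that meet $S$. Each has at least $r/2$ vertices, since it follows a long loop. There are therefore $O(1)$ of them, each of size $O(r)$. Thus $\gamma$ is simple on $S$ if $K_3$ is large. □

**6. The importance sampling distribution.** Let
$$\mathscr T=\{j\tau/N^2:\ j\in\mathbb Z,\ |j|\le N^2\}.$$
For each $t\in\mathscr T$, estimate the numbers $w_x$ and $g_x$ once, on the polynomial list required by Proposition 5.1. Round the estimates to multiples of $1/\lceil1/\varepsilon\rceil$, so that they become integers after scaling. Entries that occur in no valid pattern are irrelevant and may be truncated arbitrarily.

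With probability at least $1-\varepsilon$, all relevant entries have error $O(\varepsilon)$. We condition on this event and regard the tables as fixed. Write $\tilde m_t(\gamma)$ for the resulting estimate of $m_t(\gamma)$. Its error is less than $1$.

Call $(t,\gamma)$ *balanced* if $t\in\mathscr T$, $\gamma\in\mathscr S$ and $|\tilde m_t(\gamma)-a|\le2$. Let $n(\gamma)$ be the number of $t$ for which $(t,\gamma)$ is balanced, and put
$$F=\sum_{(t,\gamma)\text{ balanced}}e^{-ta}W_t(\gamma).$$

Choose a balanced pair with probability $e^{-ta}W_t(\gamma)/F$, and then draw a configuration from $\mathbb P_t^\gamma$. Call its law $\nu_a$. On the level $A=a$ the tilt cancels, and

$$\nu_a(\sigma,\omega)=\frac{n(\gamma)\,v^{|\omega|}}{F}, \tag{6.1}$$

where $\gamma$ is the pattern of $(\sigma,\omega)$. The next result says that $\nu_a$ covers almost all of this level, with a polynomial covering constant.

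PROPOSITION 6.1. *We have $\mathbb P(n(\gamma)=0\mid A=a)\le2\varepsilon$ and $F\le L^{11}ZP(a)$.*

PROOF. Since $\operatorname{Var}_t^\gamma(A)\le N^2$, the means at consecutive points of $\mathscr T$ differ by at most $1$. Hence $n(\gamma)\ge1$ whenever $\gamma$ is sparse and $m_{-\tau}(\gamma)\le a\le m_\tau(\gamma)$.

If $\gamma$ is sparse and $m_\tau(\gamma)<a$, then (4.1) and Proposition 4.2(iv) give
$$\mathbb P_0^\gamma(A=a)\le e^{-\tau a}\frac{W_\tau(\gamma)}{W_0(\gamma)}=\exp\Big(-\int_0^\tau(a-m_u(\gamma))\,du\Big)\le e^{-cL^{4/3}}.$$
The same bound holds if $m_{-\tau}(\gamma)>a$. By (2.2), these patterns have conditional probability at most $\exp(KL-cL^{4/3})$ given $A=a$. Together with Proposition 3.2, this proves the first assertion.

For a balanced pair, Proposition 4.2(iii) gives
$$e^{-ta}W_t(\gamma)\le CN^3e^{\tau r^7}\,Z\,\mathbb P(\text{the pattern is }\gamma,\ |A-a|\le r^7).$$
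Sum over $\gamma$ and $t$, and apply (2.3). This gives $F\le CN^5r^7ZP(a)$, which is at most $L^{11}ZP(a)$ for large $L$. □

PROOF OF THEOREM 2.1. The last assertion was proved in Section 2. For the others, define a *trial* as follows. Draw from $\nu_a$, and accept with probability $\mathbf 1\{A=a\}/n(\gamma)$.

By (6.1), an accepted configuration has law $\mathbb P(\cdot\mid A=a,\ n(\gamma)\ge1)$. Its coloring is therefore within distance $2\varepsilon$ of uniform on $\{A=a\}$. By Proposition 6.1, the acceptance probability is

$$\alpha=(1-O(\varepsilon))\frac{ZP(a)}F\ge\tfrac12L^{-11}. \tag{6.2}$$

Apply Proposition 5.1 to the tables for each $t\in\mathscr T$. By Proposition 4.2(i), this estimates $F$ with relative error $O(N\varepsilon)$. It also draws the balanced pair within distance $O(N\varepsilon)$ of its correct law. Proposition 4.2(ii) supplies the configuration, and $n(\gamma)$ is read from the tables.

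A trial can thus be simulated in polynomial time with error $O(N\varepsilon)=O(L^{-k-18})$. By (6.2), the error conditional on acceptance is $O(L^{-k-7})$. Running $L^{12}$ trials and returning the first accepted coloring proves (i).

The acceptance frequency in $\lceil L^{2k+14}\rceil$ trials estimates $\alpha$ with relative error $O(L^{-k-1})$, except with probability $O(e^{-cL})$. Since $ZP(a)=M(a)e^{\beta_ca}$, equation (6.2) then gives the estimate of $M(a)$.

To estimate $P(a)$ we also need $Z$. Apply Proposition 5.1 with $t=0$ and no restriction on $\sum_xG_x$. This estimates $Z\,\mathbb P(\gamma\in\mathscr S)$. Proposition 3.2 applies to every level satisfying (2.2), and the other levels have total probability at most $(2N+1)e^{-KL}$. Hence $\mathbb P(\gamma\notin\mathscr S)\le2\varepsilon$, and (ii) follows. □

## APPENDIX

Here we prove the bound on the length of interfaces that was used in Proposition 3.2. The decay in (R2) controls only the diameter of a loop. To control its length, we reflect a short piece of it into many parallel interfaces.

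LEMMA A.1. *There are constants $t_1,C_1>0$, depending only on $q$, such that the following holds for large $\kappa$. Let $Q$ be a square of side $R\in[r,L/2]$, let $\eta$ be a coloring outside $Q$, and let $|t|\le t_1$. Then for every $y\ge0$,*
$$\mathbb P_t\big(|X\cap Q|\ge C_1(R+y)\mid\eta\big)\le e^{-y}.$$

PROOF. Let $\ell$ be a large constant, and put $t_1=\ell^{-2}$. We first work on an auxiliary torus whose side $n$ is a large multiple of $10\ell$.

The measure $\mathbb P_t$ is reflection positive for reflections in lattice lines. Indeed, given the colors and edge states on the two lines of a reflection, the two halves are independent and identically distributed. Tile the torus by rectangles of width $\ell$ and height $5\ell$. For an event $E$ in one closed rectangle, let $E^{\rm all}$ be the event that its reflected copy occurs in every rectangle. Put
$$z(E)=\mathbb P_t(E^{\rm all})^{5\ell^2/n^2}.$$
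The chessboard estimate says that the probability that reflected copies of $E_1,\dots,E_j$ occur in $j$ given distinct rectangles is at most $\prod_i z(E_i)$ [Fröhlich, Israel, Lieb and Simon (1978); see also Biskup (2009)].

Call a rectangle *crossed* if both an open path and a dual path join its two long sides, without touching its short sides. The dual path enters and leaves through closed edges of the long sides. Specifying the ends of both paths writes this event as a union of at most $(5\ell+1)^4$ events $E$.

For such an $E$, the reflected paths join up. On $E^{\rm all}$, each of the $n/(5\ell)$ rows of rectangles therefore contains an open circuit and a dual circuit around the torus. Delete $2n$ edges to turn the torus into a square. The open circuits in alternate rows are separated by dual circuits. They give at least $m=n/(10\ell)$ distinct clusters joining the left and right sides of the square.

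Under the random-cluster measure of the square, this has probability at most $(Cne^{-cn})^m$. To see this, choose one vertex of each cluster on the left side, reveal their clusters in turn, and use (R1) and (R2). Restoring the deleted edges and the tilt changes probabilities by a factor of at most $\exp(Cn+2|t|n^2)$. Hence, for large $n$,
$$z(E)\le\exp(11-c\ell/2),$$
with $c$ independent of $\ell$. So any $j$ given rectangles of the tiling are all crossed with probability at most $\zeta^j$, where
$$\zeta=(5\ell+1)^4e^{11-c\ell/2}.$$

Now divide the torus into $\ell\times\ell$ blocks. Each side of a block is the middle fifth of a long side of an $\ell\times5\ell$ rectangle lying outside the block. Call the block *bad* if one of these four rectangles is crossed in its short direction.

A block met by a long loop is bad. Indeed, the loop must leave the concentric square of side $3\ell$. A piece of it therefore crosses one of the four rectangles within its middle three fifths. That piece has an open path on one side and a dual path on the other.

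These rectangles belong to ten tilings, and each rectangle is attached to two blocks. If $j$ given blocks are bad, then at least $j/20$ rectangles of one tiling are crossed. There are at most $4^j$ ways to choose a rectangle for each block. Thus $j$ given blocks are all bad with probability at most $(4\zeta^{1/20})^j$. Fix $\ell$ so that this is at most $2^{-11j}$.

Return to $Q$, and call a block *interior* if its four rectangles lie in $Q$. Changing the colors outside $Q$ changes the law of the colors and edges inside $Q$ by a factor of at most $e^{CR}$. Comparing with a square in the auxiliary torus, we find that under $\mathbb P_t(\cdot\mid\eta)$,

$$j\text{ given interior blocks are all bad with probability at most }e^{CR}2^{-11j}. \tag{A.1}$$

Let $\mathscr B$ be the set of interior blocks met by long loops, so that $|X\cap Q|\le C(|\mathscr B|+R)$. Regard blocks that touch as adjacent. Each component of $\mathscr B$ either reaches the outermost layer of interior blocks, or contains a whole long loop and hence at least $r/\ell$ blocks.

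We count the possible sets $\mathscr B$ of size $j$ by marking one block in each component, in the outermost layer when possible. The marks in that layer can be chosen in at most $2^{4R}$ ways. There are at most $\ell j/r$ other marks, which can be chosen in at most $(N+1)^{\ell j/r}\le2^j$ ways when $\kappa$ is large. Given the marks, a search through neighboring blocks determines $\mathscr B$ with at most $8j$ binary answers.

There are thus at most $2^{4R+9j}$ possibilities, and (A.1) gives
$$\mathbb P_t(|\mathscr B|=j\mid\eta)\le e^{CR}4^{-j}.$$
Summing over $j\ge C'R+y$, for a large constant $C'$, proves the lemma. □
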